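# Column Generation With Submodular Pricing: One Optimal Column Can Turn a Linear Run Into an Exponential One

Claude

*Autonomous unpublished manuscript*

## Abstract

In Porumbel's **Prize-Collecting Multi-Covering** problem, the demands of $n$ elements are met by subsets with submodular prices or left unmet at a penalty. We ask how many iterations plain Column Generation (CG) needs on its Linear Program (LP). Plain CG adds one column of minimum reduced cost per iteration, with no deletion and no stabilization.

We first show that CG can be perfect. Suppose the demands are distinct, the demand constraints are equations, no subset is supplied initially, and pricing returns the inclusion-minimal best subset. Then CG generates at most $n$ columns, and its final solution uses all of them.

We then construct instances on which each of two standard accelerations forces more than $2^{n/4}$ iterations under every tie-breaking rule: (1) supplying one column of an *optimal* solution in advance, or (2) relaxing the equations to covering inequalities. These instances have increasing pairwise prices with coefficients in $\mathcal O(n^3)$, and demands of $\mathcal O(n\log n)$ bits. We derive lower bounds for re-optimization, for auctions with two bidders, and for a cutting-plane method with most violated rank inequalities on transversal matroids.

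## 1 Introduction

Let $E$ be a set of $n$ elements and let $\bar f:2^E\to\mathbb R$ be submodular, *i.e.*, $\bar f(S\cup T)+\bar f(S\cap T)\le \bar f(S)+\bar f(T)$ for all $S,T$. Porumbel [11] studied a customer who needs $w_e$ copies of each $e\in E$, can buy any bundle $S$ at price $\bar f(S)$, and pays $x_e$ for each missing copy of $e$. He proved that the resulting LP has an optimal solution supported on a chain of bundles, computable by Submodular Function Minimization (SFM).

That algorithm was offered as a replacement for Column Generation (CG), on the grounds that CG might perform too many iterations. The number of iterations was not analyzed. Yet this LP is an unusually favorable test for CG: pricing is polynomial, the optimum is integral, and the dual is solved by Edmonds' Greedy algorithm [5] for a suitably truncated function. *Does CG find the optimal chain by itself, and does it help to tell it part of the answer?*

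Theorem 1 answers the first question. With distinct demands, an empty initial pool and inclusion-minimal pricing, CG generates exactly the members of an optimal chain, from the largest to the smallest. Moreover, this nested behavior characterizes submodularity (Proposition 1).

Theorem 2 answers the second. There are instances on which supplying one member of that same chain raises the number of generated columns from at most $n$ to more than $2^{n/4}$. No ties occur during these iterations. The same instances need more than $2^{n/4}$ columns from an empty pool if over-covering is allowed. This change only adds the dual inequalities $\mathbf z\ge \mathbf 0$. It preserves the optimum value and is commonly recommended to speed up CG [1, 2].

Section 2 fixes the model and the CG routine, and Section 3 proves both theorems. Section 4 discusses earlier work and gives the consequences for matroids and auctions. Section 5 concludes.

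## 2 Formal Model

### 2.1 The Partitioning and Covering Forms

We assume $\bar f(\emptyset)=0$ and positive integer demands. For a vector $\mathbf y$, write $y(S)=\sum_{e\in S}y_e$. The master LP of [11] is

$$\min\Big\{\sum_{e}x_e\sigma_e+\sum_{S}\bar f(S)\pi_S\ :\ \sigma_e+\sum_{S\ni e}\pi_S=w_e\ \ \forall e\in E,\quad \sigma,\pi\ge \mathbf 0\Big\}.\tag{2.1}$$

Its dual maximizes $\mathbf w^\top\mathbf z$ subject to $\mathbf z\le\mathbf x$ and $z(S)\le\bar f(S)$ for all $S$. We call (2.1) the *partitioning form*. The *covering form* has "$\ge w_e$" in place of "$=w_e$", which adds $\mathbf z\ge\mathbf 0$ to the dual. If $\bar f$ is non-decreasing and $\mathbf x\ge\mathbf 0$, surplus copies can be removed at no cost, so both forms have the same optimum value.

Our hard instances use the *pairwise* prices of [11, Example 2.1.B]:

$$\bar f(S)=\sum_{e\in S}\alpha_e-\sum_{\{e,e'\}\subseteq S}\beta_{ee'},\qquad \beta_{ee'}\ge0.\tag{2.2}$$

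### 2.2 The CG Routine and a Motivating Example

We work with the supermodular *saving* $v(S)=x(S)-\bar f(S)$ and the *dual prices* $\mathbf y=\mathbf x-\mathbf z$. The variables $\sigma_e$ are always present, while the $\pi_S$ are restricted to a *pool* $\mathcal C$. The restricted dual is then

$$\min\{\mathbf w^\top\mathbf y\ :\ y(S)\ge v(S)\ \ \forall S\in\mathcal C,\quad \mathbf y\ge\mathbf 0\},\tag{2.3}$$

with the additional bounds $\mathbf y\le\mathbf x$ in the covering form. The *gain* $G(S)=v(S)-y(S)$ is minus the reduced cost of $S$. A *best* set is one of maximum gain.

Each CG iteration solves (2.3) and finds a best set. If its gain is positive, the set joins the pool; otherwise CG stops. Pool columns have non-positive gain, so no column is generated twice. As $G$ is supermodular, the best sets are closed under union and intersection. *Minimal pricing* returns the smallest one.

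The *lowest* element of a set is its element of least demand. The *load* of $e$ under $\pi\ge\mathbf 0$ is $\sum_{S\ni e}\pi_S$. We use complementary slackness as follows. Suppose $\mathbf y$ is feasible, no load exceeds its demand, $\mathbf y$ vanishes where the load is below the demand, and $G=0$ on the support of $\pi$. Then $\mathbf y$ is optimal, and every optimal solution has the last two properties.

**Example 2.2.A.** Take $E=\{1,2,3\}$, $\bar f\equiv0$, unit penalties and $\mathbf w=(3,4,5)$. From the empty pool, minimal pricing generates $\{1,2,3\},\{2,3\},\{3\}$. From the pool $\{\{2,3\}\}$, the dual prices are $(0,2,0)$ and CG generates $\{1,3\}$. They then become $(0,0,2)$ and CG generates $\{1,2\}$. Element 2 has left the generated columns and come back. We will make such returns happen recursively.

## 3 The Number of Generated Columns

Section 3.1 treats the empty pool. Section 3.2 computes dual prices under rapidly growing demands, and Section 3.3 uses them for the lower bounds. Section 3.4 applies these to sensitivity analysis.

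### 3.1 A Cold Start Wastes No Column

Let $\mu(A)$ be the smallest maximizer of $v$ over the subsets of $A$. Clearly $\mu(\mu(A))=\mu(A)$. We also use the standard monotonicity property [12]: $A\subseteq A'$ implies $\mu(A)\subseteq\mu(A')$. Indeed, for $S=\mu(A)$ and $S'=\mu(A')$ we have $v(S)-v(S\cap S')\le v(S\cup S')-v(S')\le0$, so $S\cap S'=S$. For $\lambda>0$, put $E_{\ge\lambda}=\{e:w_e\ge\lambda\}$.

**Theorem 1.** *Let the demands be distinct. On the partitioning form, with an empty initial pool and minimal pricing, CG generates a chain $S_1\supsetneq\dots\supsetneq S_r$ with $r\le n$. These are exactly the distinct non-empty sets $\mu(E_{\ge\lambda})$. Every restricted dual has a unique optimum, and every $S_i$ has positive value in the final primal solution.*

*Proof.* Define $S_1=\mu(E)$. While $S_i\ne\emptyset$, let $e_i$ be its lowest element and put $S_{i+1}=\mu(S_i-e_i)$. This ends with $S_{r+1}=\emptyset$ for some $r\le n$. The demands $w_{e_i}$ strictly increase and the savings $v(S_i)$ strictly decrease. Set $w_{e_0}=0$.

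For the empty pool, $\mathbf y=\mathbf 0$ and pricing returns $S_1$. Suppose the pool is $\{S_1,\dots,S_\ell\}$. Define

$$y_{e_i}=v(S_i)-v(S_{i+1})\ \ (i<\ell),\qquad y_{e_\ell}=v(S_\ell),\qquad \pi_{S_i}=w_{e_i}-w_{e_{i-1}}\ \ (i\le \ell),\tag{3.1}$$

with all other dual prices zero. Every pool column has gain zero and positive value. The load equals the demand on $e_1,\dots,e_\ell$ and is smaller elsewhere. The complementary slackness equations are triangular, so (3.1) is the unique optimal primal-dual pair.

We claim that

$$G(S)\le G(S\cap S_\ell)\qquad\forall S\subseteq E.\tag{3.2}$$

Intersecting with $S_1$ does not decrease the gain, since $v(S)-v(S\cap S_1)\le v(S\cup S_1)-v(S_1)\le0$. Now let $S\subseteq S_i$ with $i<\ell$. Then

$$v(S)-v(S\cap S_{i+1})\le v(S\cup S_{i+1})-v(S_{i+1}).$$

If $e_i\notin S$, the right side is at most $0$ by the definition of $S_{i+1}$. If $e_i\in S$, it is at most $v(S_i)-v(S_{i+1})=y_{e_i}$. In both cases it is at most $y(S\setminus S_{i+1})$, so $G(S)\le G(S\cap S_{i+1})$. This proves (3.2).

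The smallest best set therefore lies in $S_\ell$. A subset of $S_\ell$ containing $e_\ell$ has gain $v(S)-v(S_\ell)\le0$, and any other subset has gain $v(S)$. Thus pricing returns $\mu(S_\ell-e_\ell)=S_{\ell+1}$, and CG stops exactly when $\ell=r$.

Finally, let $w_{e_{i-1}}<\lambda\le w_{e_i}$, where $w_{e_{r+1}}=\infty$, and put $T=\mu(E_{\ge\lambda})$. From $S_i\subseteq E_{\ge\lambda}$ we get $S_i\subseteq T$. Conversely $T\subseteq S_1$, and $T\subseteq S_\ell$ with $\ell<i$ gives $T=\mu(T)\subseteq\mu(S_\ell-e_\ell)=S_{\ell+1}$. Hence $T=S_i$. □

Equal demands can be separated by a small perturbation. The dual prices (3.1) remain optimal for the unperturbed demands, so the bound $r\le n$ holds with this choice of duals.

**Proposition 1.** *If $\bar f$ is not submodular, there are penalties (possibly negative) and distinct demands for which the first two columns generated from the empty pool, in the partitioning form, are incomparable.*

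*Proof.* Choose $A$ and distinct $i,j\notin A$ with $\delta=\bar f(A+i+j)+\bar f(A)-\bar f(A+i)-\bar f(A+j)>0$. Choose $x_i,x_j$ so that $v(A+i)=v(A)+\delta/2$ and $v(A+j)=v(A)+\delta/3$. Then $v(A+i+j)=v(A)-\delta/6$. Choose the other penalties so that adding an element of $A$ always increases $v$, and adding an element outside $A+i+j$ always decreases it. In particular $v(A)\ge0$.

Give $i$ the least demand. The first column is $A+i$. The only non-zero dual price is then $y_i=v(A+i)$, and the second column is $A+j$. □

### 3.2 Dual Prices Under Rapidly Growing Demands

**Lemma 1.** *Let $E_0\subseteq E$, $m=|E_0|$ and $q=n-m$. Give the elements outside $E_0$ the demands $1,2,\dots,2^{q-1}$, and let $\mathbf w=2^q\,m!\,\mathbf w^0$ on $E_0$, with $\mathbf w^0$ positive and integer. Consider (2.3), possibly with upper bounds on $E_0$.*

*Suppose that the program on $E_0$ given by these bounds and the pool columns contained in $E_0$ has a unique optimum. Then (2.3) has a unique optimum. It extends the former, in order of decreasing demand, by*

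$$y_e=\max\big(\{0\}\cup\{v(S)-y(S-e): S\in\mathcal C,\ e\text{ is lowest in }S\}\big),\qquad e\notin E_0.\tag{3.3}$$

*Proof.* Call a feasible $\mathbf y^*$ *sharp* for an objective $\mathbf u>\mathbf 0$ if $\mathbf u^\top(\mathbf y-\mathbf y^*)\ge\sum_e(y_e-y_e^*)^+$ for every feasible $\mathbf y$. A sharp point is the unique optimum.

The optimum on $E_0$ is a vertex of a system with coefficients in $\{0,\pm1\}$. By Cramer's rule, its cone of feasible directions is generated by non-zero integer vectors $\xi$ with $\|\xi\|_1\le m!$. Uniqueness gives $(\mathbf w^0)^\top\xi\ge1$. This optimum is therefore sharp for $m!\,\mathbf w^0$.

Insert the other elements in order of decreasing demand. At each insertion, double the objective, give the new element $e$ coefficient 1, and add the columns in which $e$ is lowest. Define $y^*_e$ by (3.3). For feasible $\mathbf y$, let $\delta$ be the sum of $(y_{e'}-y^*_{e'})^+$ over the previous elements. Then $y_e\ge y_e^*-\delta$, so the objective difference is at least

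$$2\delta+y_e-y_e^*\ \ge\ \delta+(y_e-y_e^*)^+.$$

Sharpness is preserved, and the final objective is $\mathbf w$. □

Two consequences will be used often. Adding a column whose lowest element is $e\notin E_0$ does not change the dual prices of elements with larger demand. Columns of negative gain can be ignored in (3.3).

The lemma also shows that Theorem 1 needs its pricing rule.

**Proposition 2.** *Let $E=\{1,\dots,n\}$, $\bar f\equiv0$, $\mathbf x=(0,\dots,0,1)$ and $w_e=2^{e-1}$. If pricing returns the largest best set, CG generates $2^{n-1}$ columns from the empty pool in the partitioning form.*

*Proof.* Order the sets $H\subseteq E-n$ by $w(H)$, and suppose the pool is $\{E\setminus H':H'<H\}$. We show by (3.3), with $E_0=\emptyset$, that $\mathbf y$ is the incidence vector of $H$. First, $y_n=0$ because $\{n\}$ is not in the pool. Assume the claim above $e$. Then $y_e=1$ if some $H'<H$ omits $e$ and contains $\{1,\dots,e-1\}\cup\{e'\in H:e'>e\}$, and $y_e=0$ otherwise. Such an $H'$ exists exactly when $e\in H$. The largest best set is thus $E\setminus H$, with gain 1. □

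### 3.3 One Optimal Column, or the Covering Form, Can Cost Exponential Time

**Theorem 2.** *For every $k\ge2$ there is an instance with $n=4k+5$ elements, and a set $W\subseteq E$, with the following properties. The function $\bar f$ is strictly increasing and pairwise. Its coefficients and the penalties are non-negative integers in $\mathcal O(n^3)$. The demands are distinct and have $\mathcal O(n\log n)$ bits.*

*(a) $W$ is one of the at most $n$ columns of Theorem 1, so an optimal solution uses it.*

*(b) On the partitioning form with initial pool $\{W\}$, CG generates at least $2^{k+2}>2^{n/4}$ columns. In the first $2^{k+2}$ iterations, both the dual optimum and the best set are unique.*

*(c) On the covering form with an empty initial pool, CG generates at least $2^{k+2}$ columns under every tie-breaking rule.*

We call these the *warm run* and the *covering run*. The instance consists of a core and $k$ levels of three elements. The core first makes CG generate one preparatory column per level. Afterwards, each level forces the levels after it to do all their work twice.

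#### 3.3.1 The Instance

Put $M=4k$, $K=k(2M+8)+1$ and $\Lambda=(k+2)^2$. The *core* is $E_0=P\cup\{t,d,d'\}$, where $P=\{p_0,\dots,p_{k+1}\}$. The *levels* are $L_j=\{a_j,b_j,c_j\}$ for $1\le j\le k$. Let $Q_i=P-p_i$ and $W=E_0-p_0$.

The demands follow Lemma 1. The elements $a_k,b_k,c_k,\dots,a_1,b_1,c_1$ receive $1,2,4,\dots$ in this order, and

$$w^0_{p_i}=\Lambda+i,\qquad w^0_t=2\Lambda,\qquad w^0_d=4\Lambda,\qquad w^0_{d'}=5\Lambda.$$

For $S\subseteq E$, let $[e]$ be the indicator of $e\in S$, and let $s=|S\cap P|$. Define the switches

$$\rho_j=1-|Q_j\setminus S|\quad(1\le j\le k),\qquad \tau_1=1-|Q_{k+1}\setminus S|,\qquad \tau_j=[a_{j-1}]\quad(2\le j\le k).$$

The saving is $v=Kv_0+\sum_{j=1}^k g_j$, where

$$\begin{aligned}
v_0&=2s(s-k-1)+[d]\big(s+[t]+(2k+6)[d']\big),\\
h_j&=[a_j]+[b_j]+[c_j]+2[a_j][b_j]+M[b_j][c_j],\\
g_j&=h_j-(1-\tau_j)\big(K[a_j]+(M+1)[b_j]+2[c_j]\big)+(M+3)\rho_j[b_j].
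\end{aligned}$$

Finally, $x_{p_0}=K(3k+6)$, every other penalty is $K(5k+14)$, and $\bar f(S)=x(S)-v(S)$.

If $S$ misses $d$ or $d'$, adding the missing ones strictly increases $v_0$. If $S$ contains both, then

$$v_0(S)=2k+6+[t]+\varphi(s),\qquad \varphi(s)=s(2s-2k-1).\tag{3.4}$$

Here $\varphi(s)<0$ for $1\le s\le k$, $\varphi(k+1)=k+1$ and $\varphi(k+2)=3k+6$. Thus $\max v_0=v_0(E_0)=5k+13$.

All switches are at most 1, and $g_j=0$ if $S$ misses $L_j$. Substitution gives three facts.

- **(F1)** Each $g_j\le2M+8$, so any sum of distinct terms $g_i$ is less than $K$. If $a_j\in S$ and $\tau_j\le0$, any such sum that includes $g_j$ is negative.
- **(F2)** If $\tau_j\le0$, $\rho_j\le0$ and $S$ meets $L_j$, then $g_j<0$.
- **(F3)** If $\tau_j=0$ and $\rho_j=1$, then $g_j$ equals $3$, $-1$, $M+2$ for $S\cap L_j=\{b_j\}$, $\{c_j\}$, $\{b_j,c_j\}$, respectively.

Applying (F1) to the first $a_i\in S$ with $i\ge j$, or (F2) if there is none, gives a fourth.

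- **(F4)** If $\tau_j\le0$, all $\rho_i\le0$ and $S$ meets $L_j\cup\dots\cup L_k$, then $\sum_{i\ge j}g_i<0$.

The function $v$ is quadratic in the indicators, with non-negative coefficients on products of two distinct indicators. Hence $\bar f$ has the form (2.2), with coefficients in $\mathcal O(kK)=\mathcal O(n^3)$. By (F1), $\max v<K(5k+14)$.

By submodularity, $\bar f$ is strictly increasing if $v(E)-v(E-e)<x_e$ for all $e$. On $E-e$, all switches are 0 or 1, and at most one $\tau_j$ is 0. Such a level is full and has $g_j\ge2-K$, while the others have $g_j\ge0$. So $v(E-e)>K(v_0(E-e)-1)\ge0$, which settles $e\ne p_0$. For $p_0$, the value $v_0(W)=3k+8$ gives $v(E)-v(E-p_0)<K(2k+7)\le x_{p_0}$.

Lastly, $W=E_{\ge\lambda}$ for $\lambda=w_{p_1}$, and $\mu(W)=W$ by (3.4). Theorem 1 now gives part (a).

#### 3.3.2 The Two Runs on the Core

Let $R=\{t,d,d'\}$. Put $U_i=Q_i\cup R$ in the warm run, so that $U_0=W$. Put $U_i=Q_i\cup\{d,d'\}$ in the covering run.

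**Lemma 2.** *Consider $E_0$ alone, with saving $v_0$, demands $\mathbf w^0$ and penalties $\mathbf x/K$. For $1\le i\le k+1$, each pool below has the stated unique dual optimum and unique best set.*

| run | pool | non-zero dual prices | best set |
|---|---|---|---|
| warm | $U_0,\dots,U_{i-1}$ | $y_{p_i}=3k+8$ | $U_i$ |
| covering | empty | none | $E_0$ |
| covering | $E_0$ | $y_{p_0}=3k+6,\ y_{p_1}=2k+7$ | $R$ |
| covering | $E_0,R$ | $y_{p_0}=3k+6,\ y_t=2k+7$ | $U_0$ |
| covering | $E_0,R,U_0,\dots,U_{i-1}$ | $y_{p_i}=3k+7,\ y_t=2k+7$ | $U_i$ |

*In the first and last rows, $U_0,\dots,U_{i-1}$ have gain $0$. In the last row, $E_0$ has gain $-1$.*

*Proof.* Feasibility, the stated gains and the best sets follow from (3.4). It remains to prove optimality and uniqueness of the dual prices.

In the first row, give each pool column the value $(\Lambda+i)/i$. The load of $p_i$ equals its demand. For $\ell<i$, the load of $p_\ell$ is $(i-1)(\Lambda+i)/i<\Lambda$, because $i(i-1)<\Lambda$. Every remaining element has load $\Lambda+i$, which is below its demand. Complementary slackness thus determines $\mathbf y$. In the last row, use the same values on the $U_\ell$, together with $\pi_R=2\Lambda$. Only $p_i$ and $t$ are then fully loaded.

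The second row is immediate. In the third, the single constraint $y(E_0)\ge5k+13$ is met most cheaply by raising $y_{p_0}$ to its upper bound and placing the remainder on $p_1$. In the fourth, take $\pi_{E_0}=\pi_R=\Lambda$, which fully loads only $p_0$ and $t$. □

Return to the full instance, and call $S\cap E_0$ the *trace* of $S$. Suppose the pool columns contained in $E_0$ form a row of the table, with best set $U$. By Lemma 1, the dual optimum is unique, and on $E_0$ it is $K$ times the tabulated one. The upper bounds on the levels hold automatically, as (3.3) gives $y_e\le\max v<x_e$.

By integrality, $G(U)$ exceeds the gain of every other subset of $E_0$ by at least $K$. In particular $G(U)\ge K$. By (F1), every best set has trace $U$. CG therefore generates columns with trace $U$ until it generates $U$ itself. We call these iterations *phase $U$*. The warm run passes through phases $U_1,\dots,U_{k+1}$. The covering run passes through phases $E_0,R,U_0,U_1,\dots,U_{k+1}$.

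#### 3.3.3 The Preparatory Columns

In the covering run, (F4) shows that phases $R$ and $U_0$ generate only $R$ and $U_0$. We need not know what phase $E_0$ generates. Throughout phases $U_1,\dots,U_{k+1}$ we have $G(E_0)=-K$, so by (F1) all columns with trace $E_0$ have negative gain. They can be ignored in (3.3), and the rest of the proof is common to both runs.

Consider phase $U_i$ with $1\le i\le k$. Here $\tau_1=0$, $\rho_i=1$ and all other $\rho_j=0$. By (F1), a best set contains no $a_j$. By (F2), it meets no level other than $L_i$. The dual prices on $L_i$ are initially zero, so by (F3) the unique best set is

$$B_i=U_i\cup\{b_i,c_i\}.$$

Formula (3.3) then gives $y_{b_i}=G(U_i)+M+2$. The unique best set becomes $U_i$, which ends the phase.

#### 3.3.4 The Last Phase

Throughout phase $U_{k+1}$ we have $G(U_j)=0$ for $j\le k$. Column $B_j$ therefore imposes

$$y_{b_j}+y_{c_j}\ge M+2.\tag{3.5}$$

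A set $S$ with trace $U_{k+1}$ has $\tau_1=1$ and all $\rho_j=0$, so $g_j\le h_j$. The contribution of level $j$ to its gain satisfies

$$\gamma_j:=g_j(S)-y(S\cap L_j)\le4.\tag{3.6}$$

Indeed, $h_j\le4$ unless $S$ contains both $b_j$ and $c_j$. In that case $h_j\le M+5$ and (3.5) applies.

Put $H_j=E_0\cup L_1\cup\dots\cup L_{j-1}$ for $1\le j\le k+1$. At an iteration of this phase, call a set $F\subseteq H_j$ with trace $U_{k+1}$ *$j$-active* if:

1. $G(F)\ge K$, and $a_{j-1}\in F$ when $j\ge2$;
2. from now until $F$ is generated, every best set $S$ has $S\cap H_j=F$;
3. every column $S\not\subseteq H_j$ generated earlier in this phase has $G(S\cap H_j)<-4(k+1-j)$.

**Lemma 3.** *If $F$ is $j$-active, CG generates exactly $N_j=4(2^{k+1-j}-1)$ further columns and then $F$. The best set is unique in all these iterations.*

*Proof.* We use downward induction on $j$. For $j=k+1$ we have $H_j=E$, and condition 2 gives the claim.

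Let $j\le k$. Until $F$ is generated, no column inside $H_j$ is added. The dual prices on $H_j$ and the gain $\Delta=G(F)\ge K>2M+8$ thus stay fixed. By (3.6), the columns in condition 3 keep a negative gain.

Consequently, (3.3) determines the dual prices on $L_j$ from (3.5) and from the new columns $F\cup T$ with $\emptyset\ne T\subseteq L_j$. Such a column imposes $y(T)\ge\Delta+h_j(T)$. Each row below gives these dual prices after the columns $F\cup T$ of the previous rows have been added. It also gives the unique $T\subseteq L_j$ maximizing $\gamma_j=h_j(T)-y(T)$.

| step | $y_{a_j}$ | $y_{b_j}$ | $y_{c_j}$ | $T$ | $\gamma_j$ |
|---|---|---|---|---|---|
| 1 | $0$ | $M+2$ | $0$ | $\{a_j,b_j,c_j\}$ | 3 |
| 2 | $\Delta+3$ | $M+2$ | $0$ | $\{c_j\}$ | 1 |
| 3 | $M+4$ | $0$ | $\Delta+1$ | $\{b_j\}$ | 1 |
| 4 | $0$ | $\Delta+1$ | $\Delta+1$ | $\{a_j\}$ | 1 |
| 5 | $\Delta+1$ | $\Delta+1$ | $\Delta+1$ | $\emptyset$ | 0 |

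The later levels cannot change these choices, because their contribution depends on $S\cap L_j$ only through $[a_j]$. If $a_j\notin S$, (F4) shows that its maximum is 0, attained only by leaving them empty. If $a_j\in S$, its maximum lies in $[0,4(k-j)]$ by (3.6). At steps 1 and 4, the tabulated $T$ already contains $a_j$. At steps 2, 3 and 5, every subset containing $a_j$ has $\gamma_j\le-M=-4k$.

Hence every best set meets $H_{j+1}$ in the tabulated $F\cup T$, and this remains so until $F\cup T$ is generated. At steps 2, 3 and 5, that set is itself the unique best set.

We check that $F\cup T$ is $(j+1)$-active at the start of steps 1 and 4. Conditions 1 and 2 follow from the above. Columns generated before $F$ became active satisfy condition 3, since adding level $j$ raises their partial gain by at most 4. This settles step 1. At step 4, the only additional columns not contained in $H_{j+1}$ were generated during step 1. They meet $H_{j+1}$ in $F\cup L_j$, whose gain is now

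$$\Delta+(M+5)-2(\Delta+1)=M+3-\Delta<-4k.$$

So condition 3 holds again: none of the work done during step 1 constrains the dual prices any longer.

By induction, steps 1 and 4 each generate $N_{j+1}+1$ columns. Steps 2 and 3 generate one each, and step 5 generates $F$. This gives $2N_{j+1}+4=N_j$ columns before $F$. □

At the start of the last phase, $U_{k+1}$ is 1-active. Phases $U_1,\dots,U_{k+1}$ therefore generate $2k+4(2^k-1)+1\ge2^{k+2}$ columns, with a unique dual optimum and a unique best set each time. This completes the proof of Theorem 2. □

#### 3.3.5 Robustness of the Construction

The proof gives three further properties.

- Only the upper bound on $y_{p_0}$ was used. Part (c) thus holds when a *single* equation of (2.1) is relaxed.
- Every singleton has $v(\{e\})\le0$. Adding all singletons to the initial pool changes neither run.
- Splitting columns into connected components of the graph $\{ee':\beta_{ee'}>0\}$ does not help. The trace of each column above contains $d$, which is adjacent to all other core elements. A component outside the core would have negative saving by (F4), so it cannot occur in a best set.

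### 3.4 Sensitivity Analysis by Re-optimization

Changes of penalties are treated in [11, §3.3.2.3] by parametric SFM. A CG user would normally keep the old pool and resume. This can be exponentially slower than discarding it.

**Corollary 1.** *For the instance of Theorem 2 in the partitioning form, there are penalties $\mathbf 0\le\mathbf x'\le\mathbf x$ for which CG, from the empty pool, generates only $W$. Resuming CG after raising the penalties to $\mathbf x$ generates more than $2^{n/4}$ columns.*

*Proof.* Put $x'_e=0$ outside $W$. As $\bar f$ is strictly increasing, these elements belong to no best set. For $e\in W$, put

$$x'_e=x_e-v(\{e\})-\tfrac12\sum_{e'\in W-e}\beta_{ee'},$$

and then add 1 to $x'_{p_1}$. The amounts subtracted are $K/2$ for each $p_i$ and for $t$, $K(k+3)$ for $d'$, and $K(3k+8)/2$ for $d$. So $\mathbf 0\le\mathbf x'\le\mathbf x$.

The saving of $S\subseteq W$ becomes $[p_1]-\frac12\sum_{e\in S,\,e'\in W\setminus S}\beta_{ee'}$. Since $\beta_{de}\ge K$ for all $e\in W-d$, only $W$ has positive saving. The final pool is $\{W\}$, and Theorem 2(b) applies. □

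## 4 Related Work and Further Applications

### 4.1 Iteration Bounds for Cutting-Plane Methods

In the dual space, CG is Kelley's cutting-plane method [7]. Dadush, Hojny, Huiberts and Weltge [4] note the lack of general quantitative guarantees for it. The classical exponential example [10, §3.3] is non-polyhedral and makes unfavorable choices among optimal points. Zhang and Sandholm [13] prove exponential bounds for the related double oracle method. Their bounds need adversarial ties for extensive-form games, but not for partially observable stochastic games. Theorem 2 needs no ties and concerns an integral LP with $n$ rows and polynomial pricing. The general idea of making a smaller instance run twice goes back to Klee and Minty [8].

On the positive side, Chandrasekaran, Végh and Vempala [3] obtain $\mathcal O(n\log n)$ iterations for perfect matchings, using special rules to add and drop cuts. The closest analogue of Theorem 1 concerns line search in a submodular polyhedron, *i.e.*, an LP in one variable. There, nested minimizers [12] give a linear bound for non-negative directions, and Goemans, Gupta and Jaillet [6] prove a quadratic bound for arbitrary directions. Zhou, Gupta and Udell [14] analyze a different submodular setting, in which the cuts are Greedy vertices and the objective has a strongly convex term.

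The optimality of a chain of maximizers over the demand level sets is due to [11], building on [5]. The contribution of Theorem 1 is that plain CG generates such a chain and nothing else. It has been observed in computations that good initial columns can slow CG down [9]. We know of no earlier proof that the loss can be exponential for submodular prices.

### 4.2 Rank Inequalities of Matroid Polytopes

Consider the following method for finding a maximum-weight independent set in a matroid with rank function $\mathrm{rk}$. Start with the LP over $\mathbf 0\le\mathbf u\le\mathbf 1$. At an optimal $\mathbf u$, take the smallest set $X$ maximizing $u(X)-\mathrm{rk}(X)$. If this value is positive, add the rank inequality of the closure of $X$, keep all earlier cuts, and repeat.

**Corollary 2.** *There are transversal matroids on $N$ elements, with weights of polynomial bit length, on which this method adds $2^{\Omega(N^{1/4})}$ cuts, whichever optimal LP solutions it uses.*

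*Proof.* Take the instance of Theorem 2. Build a multigraph on $E$ with $\beta_{ee'}$ edges between $e$ and $e'$, and $\bar f(E)-\bar f(E-e)\ge1$ loops at $e$. By (2.2), exactly $\bar f(S)$ edges meet $S$.

Make $x_e$ copies of each $e$, each of weight $w_e$, and let $\hat S$ be the set of all copies of elements of $S$. There are $N=\Theta(k^4)$ copies. A set of copies is independent if its members can be assigned distinct incident edges. By König's theorem, this transversal matroid has

$$\mathrm{rk}(X)=\min_{S\subseteq E}\big(\bar f(S)+|X\setminus\hat S|\big).$$

Let $z_e$ be the sum of $\mathbf u$ over the copies of $e$, so that $G(S)=z(S)-\bar f(S)$. For all $X$ and $S$,

$$u(X)-\bar f(S)-|X\setminus\hat S|\ \le\ u(X\cap\hat S)-\bar f(S)\ \le\ G(S).$$

Let $S^*$ be the smallest best set, and let $X^*$ consist of the copies in $\hat S^*$ on which $\mathbf u$ is positive. The inequalities show that $X^*$ is most violated and has rank $\bar f(S^*)$. Their equality cases show that every most violated set contains $X^*$.

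The closure of $X^*$ is $\hat S^*$: this set has rank at most $\bar f(S^*)$, and any other copy can use a free loop. The added cut is therefore $z(S^*)\le\bar f(S^*)$. Since the initial box projects onto $\mathbf 0\le\mathbf z\le\mathbf x$, the method performs the covering run of Theorem 2(c). □

### 4.3 Combinatorial Auctions With Two Bidders

The auction model in [11, §4.3.1] has one supermodular bid function $v_i$ per bidder. In the dual of its LP relaxation, column $(S,i)$ gives the constraint $y(S)\ge v_i(S)$ in (2.3). Theorem 1 covers one bidder. It does not extend to two, although that case is a polymatroid intersection problem.

**Corollary 3.** *For two supermodular bidders (with possibly negative bids) and $n$ items with distinct supplies, CG can need $2^{\Omega(n)}$ iterations from the empty pool. Here each iteration adds one inclusion-minimal column of maximum gain over both bidders.*

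*Proof.* Add to the instance of Theorem 2 an element $o$ whose supply exceeds all others. Put $\Gamma=K(5k+14)>\max v$. Let $v_1(S)=v(S-o)$. Let $v_2(S)$ equal $\Gamma[o]$, plus $v(W)$ if $W\subseteq S$.

The first column is $(W+o,2)$. The only non-zero dual price is then $y_{p_1}=\Gamma+v(W)$, and the second column is $(\{o\},2)$. From then on every optimum has $y_o=\Gamma$, since moving any excess to $p_1$ preserves feasibility and lowers the cost. The first column now imposes $y(W)\ge v(W)$. Bidder 2 has no further column of positive gain, and the best sets of bidder 1 avoid $o$. CG thus continues as in Theorem 2(b). □

## 5 Conclusions

With distinct demands and minimal pricing, plain CG solves the partitioning form of **Prize-Collecting Multi-Covering With Submodular Pricing** from the empty pool in at most $n+1$ pricing calls. It generates only columns that it finally uses. This guarantee can be replaced by exponential behavior if one supplies an optimal column, relaxes one equation, returns largest best sets, or adds a second bidder.

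Our lower bounds use demands that are exponentially large, although of polynomial bit length. We do not know whether they persist for polynomially bounded demands, or for stabilized CG.
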